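\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bp}{\boldsymbol{\phi}}

\title{The Optimal Convergence Exponent of\\ Blind Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider federated edge learning (FEEL) over a Rayleigh fading multiple access channel (MAC). The $M$ devices have no channel state information (CSI), and a parameter server (PS) with $K$ antennas has only a noisy estimate of the sum of their channels. For smooth and strongly convex losses, the convergence bound of Amiri, Duman, G\"und\"uz, Kulkarni and Poor has an error floor, and later bounds decay as $1/T$ in the number of rounds $T$. We give a scheme that, with exact local gradients, converges exponentially for every number of antennas, every signal-to-noise ratio (SNR), and arbitrarily heterogeneous data. With stochastic gradients, its leading error term has the same order as over an error-free link, even with one antenna. We also prove a converse that holds for all coding schemes with feedback. For fixed condition number, SNR and CSI quality, the two results determine the optimal exponent up to constant factors: it is $\sqrt{K\ln(eM^2/K)}/M$ for $3\ln M\le K\le M^2$. In particular, on the order of $M^2$ antennas are necessary and sufficient to keep the exponent bounded away from zero as the network grows.
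\end{abstract}

\section{Introduction}

Much of the data available for machine learning is collected by wireless devices that cannot afford, or do not wish, to upload it. In \textit{federated learning} (FL) the data stay in place, and a parameter server (PS) repeatedly combines updates computed by the devices \cite{McMahan}. The uplink then becomes the bottleneck. Since the PS needs only an average, \textit{federated edge learning} (FEEL) can let the multiple access channel (MAC) add the updates over the air \cite{AmiriGunduz,Zhu}. This normally requires each device to know and invert its channel.

Amiri, Duman, G\"und\"uz, Kulkarni and Poor \cite{Blind} removed this requirement. Their devices have no channel state information (CSI), and the PS combines $K$ antennas using a noisy estimate of the sum of the $M$ channels. Their main theorem bounds the error for smooth and strongly convex losses with bounded gradients. The bound improves with $K$, but it has a floor caused by the noise and, with several local steps, by data heterogeneity.

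Later work has extended this architecture to low-resolution converters \cite{Tegin} and sparsified updates \cite{Elshazly}. Wei \textit{et al.} \cite{Wei} obtain an $O(1/T)$ error after $T$ rounds with the same combiner. Numbers of antennas that suffice for a given accuracy in one round, which grow about quadratically in $M$, are reviewed in \cite{Azimi}. The guarantees for energy-based receivers give polynomial rates or convergence to a neighborhood of the optimum \cite{Michelusi,Wen,Dahl}. With CSI at the devices, time-varying precoding gives an $O(1/T)$ rate \cite{Sery}, and a channel term of about this order remains when control variates are sent in analog form \cite{Gafni}. Lower bounds for optimization over a Gaussian MAC without fading appear in \cite{Jha}. For the model of \cite{Blind}, we know of no guarantee faster than $1/T$ with heterogeneous data, and of no converse that covers all schemes.

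In this paper, we keep the channel, the bandwidth, the power budget and the local computation budget of \cite{Blind}, and change what is transmitted. Theorem~\ref{thm:main} bounds the error by an exponentially decaying term, a sampling term that does not depend on the channel, and an $O(1/T^2)$ term. The last two vanish with exact gradients. Theorem~\ref{thm:conv} bounds the exponent of every scheme. For fixed condition number, the two exponents agree up to constants as $K$ ranges from logarithmic to quadratic in $M$ (Corollary~\ref{cor:exp}). A change of scheme is necessary, since that of \cite{Blind} cannot converge faster than $1/T$ (Remark~\ref{rem:old}).

The construction draws on several known ideas. Recovering a histogram from the channel is type-based multiple access \cite{Mergen,Martinez}, which \c{S}ahin \cite{Sahin} combined with numeral systems and energy detection for FEEL. Protecting a sum by a common linear code is taken from Nazer and Gastpar \cite{Nazer}. Checking and backtracking come from \cite{Schulman,Feige}, and related codes have been used for consensus \cite{Sukhavasi}. Quantization on shrinking grids preserves linear convergence over digital links \cite{Magnusson}. Our model update is a variant of Katyusha \cite{AllenZhu}, with control variates as in \cite{Johnson,Li}; a logarithmic gain for well-conditioned finite sums appears in \cite{Hannah}. The converse combines a cut-set argument with the duality bound on mutual information \cite{Lapidoth}. Our contributions are an exact summation protocol for the blind MAC with the optimal rate in the above range, a proof that undetected decoding errors do not destroy exponential convergence in expectation, and the matching converse.

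\textit{Notations}: We write $[i]=\{1,\dots,i\}$, $\|\cdot\|$ for the $l_2$ norm, and $\mathcal{CN}$ for the circularly symmetric complex normal distribution. The letter $C$ denotes a universal constant that may change from line to line.

\section{System Model}

There are $M\ge2$ devices, and device $m$ has a loss function $F_m:\mathbb{R}^d\to\mathbb{R}$. The goal is to minimize $F=\frac1M\sum_mF_m$, starting from a common point $\bt(0)$. Equal weights are those used in the aggregation rule and the proofs of \cite{Blind}; other weights can be absorbed into the $F_m$. In each round, a device may evaluate $\tau$ stochastic gradients of its own loss.

As in the convergence analysis of \cite{Blind}, $d$ is even and a round carries one OFDM symbol with $s=d/2$ subchannels. On subchannel $i$ in round $t$, antenna $k$ of the PS observes
\begin{align}
y_{k,i}(t)=\sum_{m=1}^Mh_{m,k,i}(t)x_{m,i}(t)+z_{k,i}(t),\qquad
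\hat h_{k,i}(t)=\sum_{m=1}^Mh_{m,k,i}(t)+\tilde h_{k,i}(t).
\end{align}
The gains are $\mathcal{CN}(0,\sigma_h^2)$, the noises are $\mathcal{CN}(0,\sigma_z^2)$, and the CSI errors have zero mean and variance $\tilde\sigma_h^2$. These three families are mutually independent, and each is independent across devices, antennas and rounds. They may be correlated across subchannels. Over $T$ rounds we require
\begin{align}\label{eq:power}
\frac1T\sum_{t=1}^T\E\|\bs x_m(t)\|^2\le\bar P,\qquad m\in[M],
\end{align}
where the expectation is over all randomness. The SNR per subchannel and the relative CSI error are
\begin{align}
\gamma\triangleq\frac{\sigma_h^2\bar P}{s\sigma_z^2},\qquad \rho\triangleq\frac{\tilde\sigma_h^2}{M\sigma_h^2}.
\end{align}
By rescaling, we take $\sigma_h=\sigma_z=1$, so that $\bar P=\gamma s$.

The downlink is error-free, as in \cite{Blind}. A \textit{scheme} is any rule in which $\bs x_m(t)$ depends only on the data of device $m$, on random seeds, and on what the PS observed before round $t$. After round $T$, the PS outputs a model $\widehat\bt$. Our scheme broadcasts $O(d)$ numbers per round, and it uses randomness shared by the PS and the devices.

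We say that a procedure has \textit{cost} $c$ if it lasts a fixed number of rounds, at most $c$, and each device spends expected energy at most $c\gamma s$. Costs add. A procedure of cost $T$, padded with silent rounds, satisfies \eqref{eq:power}.

\section{Blind FEEL with Exactly Summed Control Variates}\label{sec:scheme}

The interference in blind aggregation is proportional to the energy of the local signals. With heterogeneous data, the local gradients do not vanish at the optimum, so neither does the interference. We therefore subtract a control variate from each gradient. The PS has to add back the average of these control variates, and it learns this average by a digital protocol. The parameters in this section are specified in Section~\ref{sec:prelim}.

\subsection{Analog Aggregation}

Suppose that device $m$ holds $\bs u_m\in\mathbb{R}^d$. Following \cite{Blind}, it packs $\alpha\bs u_m$ into $s$ complex symbols, and the PS computes $\frac{1}{\alpha MK}\sum_k\hat h_{k,i}^*y_{k,i}$ for each $i$. Let $\widehat{\bs u}\in\mathbb{R}^d$ be the unpacked result, averaged over $b$ rounds. The next lemma restates a calculation in \cite[Appendix B]{Blind}.

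\begin{lemma}\label{lem:analog}
The vector $\widehat{\bs u}$ has mean $\bar{\bs u}=\frac1M\sum_m\bs u_m$, and
\begin{align}
\E\|\widehat{\bs u}-\bar{\bs u}\|^2=\frac{1+\rho}{Kb}\Big(\frac1M\sum_{m=1}^M\|\bs u_m\|^2+\frac{s}{M\alpha^2}\Big).
\end{align}
\end{lemma}
\begin{proof}
For one antenna and one subchannel, $\E[\hat h^*y]=\sum_mx_m$. The Gaussian fourth-moment formula gives $\E|\hat h^*y|^2=M(1+\rho)(1+\sum_m|x_m|^2)+|\sum_mx_m|^2$. Average $Kb$ independent copies and add over the subchannels.
\end{proof}

\subsection{Exact Summation}

We define
\begin{align}\label{eq:R}
\bar M\triangleq M+\frac1\gamma,\quad \bar K\triangleq\min\{K,\bar M^2\},\quad
\lambda\triangleq\ln\frac{e\bar M^2}{\bar K},\quad
R\triangleq\frac{\min\{\bar K,\sqrt{\bar K\lambda}\}}{\bar M}.
\end{align}
Note that $\lambda\ge1$ and $1/\bar M\le R\le1$.

\begin{lemma}\label{lem:digital}
Let $X\ge e\bar M$. There are two procedures, each of cost $C(\ln X)/R$, that use no CSI and err with probability at most $1/X$ on every input:
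\begin{itemize}
\item \textsc{Sum}: the devices hold integer vectors in $[-X,X]^d$, and the PS outputs their sum.
\item \textsc{Test}: the devices and the PS hold integer vectors of any common length and any magnitude, and the PS accepts if and only if its vector is the sum of the others.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:digital}.
\end{proof}

The rate $R$ has a simple explanation. Energy detection with $K$ antennas can count about $\sqrt{K/\ln Q}$ devices in a slot with error probability polynomially small in $Q$. Thus $Q\approx M\sqrt{(\ln Q)/K}$ slots accommodate all the devices, and by its choice of a slot each device contributes $\ln Q$ nats to the sum.

\subsection{Control Variates}

The system keeps a list of \textit{records}, initially empty. A record consists of a public vector of step sizes $\bs\delta\in\mathbb{R}^d$, an integer vector $\bs q_m$ at each device, and an integer vector $\widehat{\bs q}$ at the PS. It is \textit{wrong} if $\widehat{\bs q}\ne\sum_m\bs q_m$. With $\circ$ denoting the entrywise product, the current list defines
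\begin{align}
\bs c_m\triangleq\sum_{\text{records}}\bs\delta\circ\bs q_m,\qquad
\bar{\bs c}\triangleq\frac1M\sum_m\bs c_m,\qquad
\widehat{\bs c}\triangleq\frac1M\sum_{\text{records}}\bs\delta\circ\widehat{\bs q}.
\end{align}

Training is divided into epochs $j=0,\dots,J-1$. Epoch $j$ has a public reference model $\bs w_j$ and begins with the following \textit{refresh}, in which $1/p$ is a large integer.
\begin{enumerate}
\item Device $m$ averages $\tau\bar b_j$ stochastic gradients at $\bs w_j$ to obtain $\bs v_m$, and sets $\bs e_m=\bs v_m-\bs c_m$.
\item For each $i\in[d]$, the devices send $e_{m,i}/\sqrt{\varphi_j}$ in one channel use. The PS broadcasts $\delta_i=p^2\sqrt{\varphi_j}\,|y|$, where $y$ is the output of its first antenna.
\item If $|e_{m,i}|\le p^{-3}\delta_i$, then $q_{m,i}$ is the integer nearest to $e_{m,i}/\delta_i$. Otherwise $q_{m,i}=0$.
\item \textsc{Test} is applied to the concatenation of all existing records. If it rejects, the last record, if any, is deleted. If it accepts, \textsc{Sum} is applied to the new $\bs q_m$, its output is clipped entrywise to $[-Mp^{-3},Mp^{-3}]$, and the new record is appended. Both procedures use $X=2p^{-10}$.
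\end{enumerate}
Without the deletions, a single decoding error would bias all later updates.

\subsection{Model Update}

We start from $\bt_0=\bz_0=\bs w_0=\bt(0)$. After its refresh, epoch $j$ performs the steps $l\in\mathcal I_j\triangleq\{jN,\dots,(j+1)N-1\}$. In step $l$, the PS broadcasts
\begin{align}\label{eq:query}
\bp_l=\frac{2a(1-2a)\bz_l+(1-2a-\beta)\bt_l+\beta\bs w_j}{1-4a^2}.
\end{align}
Device $m$ averages $\tau b_l$ stochastic gradients at $\bp_l$ and subtracts $\bs c_m$ to obtain $\bs u_m$. These vectors are aggregated as in Lemma~\ref{lem:analog}, with gain $\alpha_l$ and $b_l$ repetitions. The PS sets $\bs g_l=\widehat{\bs c}+\widehat{\bs u}$ and
\begin{align}
\bt_{l+1}=\bp_l-\eta\bs g_l,\qquad
\bz_{l+1}=(1-2a)\bz_l+2a\bp_l-\frac{\eta}{2a}\bs g_l.
\end{align}
For $l\in\mathcal I_j$, let $l'\triangleq(j+1)N-1-l$ be the number of steps left in the epoch. The next reference model $\bs w_{j+1}$ is the average of the $\bt_l$, $l\in\mathcal I_j$, with weights proportional to $(1-a)^{l'}$. The output is $\widehat\bt=\bs w_J$.

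\section{Convergence Analysis}

\subsection{Preliminaries}\label{sec:prelim}

Let $\bt^*$ minimize $F$, and let $F^*$ and $F_m^*$ be the minima of $F$ and $F_m$. As in \cite{Blind}, heterogeneity is measured by $\Gamma\triangleq F^*-\frac1M\sum_mF_m^*$.

\begin{assumption}\label{as:1}
Each $F_m$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa\triangleq L/\mu$.
\end{assumption}
\begin{assumption}\label{as:2}
Given their query points, the stochastic gradients are independent and unbiased, with mean squared error at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:3}
A positive number $\Delta\ge F(\bt(0))-F^*+\Gamma$ is known.
\end{assumption}

Assumption~\ref{as:2} replaces the bound $G^2$ on the second moment of the gradients in \cite{Blind} by a bound on their variance. For nonnegative losses, any upper bound on $F(\bt(0))$ can serve as $\Delta$. We define
\begin{align}
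\nu&\triangleq\min\{M,\kappa\},\qquad \omega\triangleq\frac{1+\rho}{K}\Big(1+\frac{\nu}{M\gamma}\Big),\qquad H\triangleq e\kappa(1+\rho)\bar M,\qquad n\triangleq\frac{\ln H}{R},\\
\Lambda&\triangleq\sqrt\kappa+\frac1R+\frac{n}{\ln\big(1+\sqrt{n/(\kappa\omega)}\big)}.\label{eq:Lambda}
\end{align}
Here $\omega$ is the relative variance of an analog round, $n$ is the order of the communication cost of a refresh, and $\Lambda$ will be the time constant of the scheme.

The scheme uses
\begin{align}
a=\frac1{16\Lambda},\quad N=\lceil n\rceil,\quad \beta=\frac{a}{(1-a)^{-N}-1},\quad \eta=\frac{8a^2}{\mu},\quad p=\lceil H\rceil^{-C_0},
\end{align}
where the universal integer $C_0$ is fixed in Appendix~\ref{app:main}. For a target error $\varepsilon\in(0,\Delta)$, let $\Delta_l\triangleq\frac{\varepsilon}{24}(1-a)^{(l-JN)/2}$, with $J$ the least integer for which $\Delta_0\ge\Delta$. Finally, let $\bar b_j=b_{(j+1)N-1}$ and
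\begin{align}\label{eq:sched}
b_l=1+\bigg\lfloor\frac{8a\sigma^2}{\mu M\tau\Delta_l}+\sqrt{\frac{8a\omega\sigma^2}{\mu\tau\Delta_l}}\bigg\rfloor,\qquad
\alpha_l^2=\frac{\gamma s\eta\omega}{\nu ab_l\Delta_l},\qquad
\varphi_j=\frac{L\Delta_{jN}}{p\gamma d}.
\end{align}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $K\ge1$, $\gamma>0$ and $\rho\ge0$ be arbitrary. For every $T\ge Cn$, the scheme of Section~\ref{sec:scheme} can be tuned so that it ends within $T$ rounds, satisfies \eqref{eq:power}, and achieves
\begin{align}\label{eq:main}
\frac\mu2\E\|\widehat\bt-\bt^*\|^2\le\E[F(\widehat\bt)]-F^*\le3\Delta\exp\Big(-\frac{T}{C\Lambda}\Big)+\frac{C\sigma^2}{\mu M\tau T}+\frac{C\omega\Lambda\sigma^2}{\mu\tau T^2}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Unlike \cite[Theorem 1]{Blind}, the bound \eqref{eq:main} has no floor, and $\Gamma$ enters only the exponentially decaying term. The $1/T$ term is the usual rate of centralized stochastic gradient descent on all $M\tau T$ samples. It does not depend on $K$, $\gamma$ or $\rho$.
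\end{remark}

\begin{remark}\label{rem:old}
No sharper analysis of the scheme in \cite{Blind} could give \eqref{eq:main}. Take $F_m(\bt)=\frac\mu2\|\bt-\bs o_m\|^2$ with $\Gamma>0$, exact gradients, and any deterministic learning rates and gains. The local updates are $-\chi_t(\bt(t)-\bs o_m)$ for some scalars $\chi_t$, and $\frac{\mu}{2M}\sum_m\|\bt(t)-\bs o_m\|^2\ge\Gamma$. By Lemma~\ref{lem:analog}, $f_t=\E[F(\bt(t))]-F^*$ satisfies
\begin{align}
f_{t+1}\ge(1-\chi_t)^2f_t+\chi_t^2\,\Gamma/K\ge(1/f_t+K/\Gamma)^{-1}.
\end{align}
Hence $f_T\ge(1/f_0+KT/\Gamma)^{-1}$ whenever $f_0>0$, even with unlimited power.
\end{remark}

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm:conv}
Suppose that the subchannels are independent, and let
\begin{align}
\bar R\triangleq\frac{\sqrt{K\lambda}+\lambda+K/M+\ln\ln(e+M\gamma)}{\bar M}.
\end{align}
Consider any scheme that obeys \eqref{eq:power} on all instances satisfying Assumptions \ref{as:1}--\ref{as:3} with $\sigma=0$. On some such instance,
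\begin{align}
\E[F(\widehat\bt)]-F^*\ge\frac{\Delta}{5M^2}\exp(-C\bar RT).
\end{align}
This holds even with unlimited local computation and an unlimited downlink.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Let $\mathcal E(T)$ be the infimum over schemes of the worst-case value of $\E[F(\widehat\bt)]-F^*$ on these instances.

\begin{corollary}\label{cor:exp}
Fix $c_0\in(0,1)$. Suppose that the subchannels are independent, that $\lambda\le K\le M^2$, and that
\begin{align}\label{eq:regime}
M^{-1/c_0}\le\gamma\le M^{1/c_0},\qquad \kappa^2(1+\rho)\le M^{1-c_0},\qquad \kappa\le\frac1{c_0R^2}.
\end{align}
Then the lower and upper limits of $-\frac1T\ln\mathcal E(T)$ as $T\to\infty$ are both equal, up to factors depending only on $c_0$, to
\begin{align}
R=\frac{1}{M+1/\gamma}\sqrt{K\ln\frac{e(M+1/\gamma)^2}{K}}.
\end{align}
\end{corollary}
\begin{proof}
We have $n\ge1/R\ge\bar M/K$ and $\omega\le(1+\rho)\kappa\bar M/(MK)$. Hence $n/(\kappa\omega)\ge M^{c_0}$. Since $\ln H=O(\ln M)$, every term of \eqref{eq:Lambda} is $O(1/R)$, and Theorem~\ref{thm:main} gives the lower bound on the exponent.

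For the upper bound, both $\lambda$ and $K/M$ are at most $\sqrt{K\lambda}$. The function $K\ln(eM^2/K)$ increases on $[1,M^2]$, so $K\lambda\ge\ln(eM^2)$ and $\ln\ln(e+M\gamma)=O(\sqrt{K\lambda})$. Thus $\bar R=O(R)$, and Theorem~\ref{thm:conv} applies.
\end{proof}

\begin{remark}
If $\kappa$, $\rho$ and $\gamma$ are fixed, then \eqref{eq:regime} holds for a suitable $c_0$ and all large $M$, and the first part of the proof gives $\Lambda=O(1/R)$ for every $K$. Now $R$ is bounded away from zero when $K/M^2$ is, while $\bar R\to0$ when $K/M^2\to0$. Therefore the exponent stays bounded away from zero as $M\to\infty$, as it does over an error-free link, if and only if $K=\Omega(M^2)$.
\end{remark}

\section{Conclusions}

We have shown that neither the error floor nor the channel-induced $1/T$ term of blind FEEL is inherent in the channel. With control variates that are summed exactly, convergence with exact gradients is exponential for any number of antennas and any SNR. The price of missing CSI appears in the exponent, which we have determined up to constants in the regime of Corollary~\ref{cor:exp}. We have not determined it for $K<\lambda$, and we do not claim that the dependence of $\Lambda$ on $\kappa$ is optimal. The results are information-theoretic: the constants are large, one decoder uses exhaustive search, and we make no claim about performance over short horizons.

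\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first collect some properties of the parameters. We have $a\le1/32$, $2\le N\le2n$, $\beta\le1/N\le1/2$, $L\eta\le1/2$ and $\eta\le a/\mu$. Each of $\kappa$, $\kappa\omega$ and $\bar M$ is at most $H$. Moreover,
\begin{align}\label{eq:facts}
8\eta\omega L\le\beta,\qquad \Delta_{(j+1)N}\ge\frac{\Delta_{jN}}{H},\qquad
\frac{\eta\sigma^2}{M\tau b_l}\le a\Delta_l,\qquad \frac{\eta\omega\sigma^2}{\tau b_l^2}\le a\Delta_l.
\end{align}
To see the first inequality, let $x=n/(\kappa\omega)$. By \eqref{eq:Lambda}, $16an\le\ln(1+\sqrt x)\le\sqrt x$. Hence
\[
(1-a)^{-N}-1\le e^{4an}-1\le(1+\sqrt x)^{1/4}-1\le\sqrt x/4,
\]
and $8\eta\omega L/\beta=64\kappa\omega a((1-a)^{-N}-1)\le\kappa\omega x/n=1$. The second inequality follows from $16an\le nR=\ln H$. The last two follow from \eqref{eq:sched}.

Let $f=F-F^*$, and define
\begin{align}
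\Psi_l&\triangleq f(\bt_l)+\tfrac\mu4\|\bz_l-\bt^*\|^2,\qquad Y_j\triangleq\Psi_{jN}+f(\bs w_j),\\
D_l&\triangleq F(\bs w_j)-F(\bp_l)-\langle\nabla F(\bp_l),\bs w_j-\bp_l\rangle,\qquad l\in\mathcal I_j.
\end{align}
With the control variates evaluated after refresh $j$, define also
\begin{align}
Z_j\triangleq\|\widehat{\bs c}-\bar{\bs c}\|^2+\sum_m\|\bs v_m-\bs c_m\|^2,\qquad A_{j,m}\triangleq\|\nabla F_m(\bs w_j)-\bs c_m\|^2.
\end{align}
Since $b_l$ is nondecreasing,
\begin{align}\label{eq:A}
\E A_{j,m}\le\frac{2\sigma^2}{\tau b_l}+2\E Z_j,\qquad l\in\mathcal I_j.
\end{align}
A convex $L$-smooth function has squared gradient difference at most $2L$ times its Bregman divergence. This gives the first of the two bounds
\begin{align}\label{eq:coco}
\frac1M\sum_m\|\nabla F_m(\bp_l)-\nabla F_m(\bs w_j)\|^2\le2LD_l,\qquad
\max_m\|\nabla F_m(\bp_l)-\nabla F_m(\bs w_j)\|^2\le2L\nu D_l.
\end{align}
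The second follows from the first and from $L^2\|\bp_l-\bs w_j\|^2\le2L\kappa D_l$.

The next two lemmas describe the two parts of an epoch.

\begin{lemma}\label{lem:epoch}
Let $\widetilde\E_j$ denote expectation given everything up to the end of refresh $j$. For every $\varsigma\in[1-a,1]$,
\begin{align}
\widetilde\E_j\Big[Y_{j+1}+\frac\beta2\sum_{l\in\mathcal I_j}\varsigma^{l'}D_l\Big]\le\varsigma^NY_j+\sum_{l\in\mathcal I_j}\varsigma^{l'}\Xi_l,
\end{align}
where $\Xi_l\triangleq3a\Delta_l+\frac{5a}{\mu}Z_j+\frac{2\eta\omega}{Mb_l}\sum_mA_{j,m}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:epoch}.
\end{proof}

\begin{lemma}\label{lem:refresh}
There is a universal integer $C_1$ with the following property. If $p\le H^{-C_1}$, then there are nonnegative random variables $V_j$ with $V_0\le4ML\Gamma$ such that, for $\mathsf B_j\triangleq L(\E Y_j+\Delta_{jN})$ and the vectors $\bs e_m$ of refresh $j$,
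\begin{align}
\E V_{j+1}&\le H^{C_1}(p\,\E V_j+\mathsf B_j),\label{eq:V}\\
\max\Big\{\E Z_j,\;p\sum\nolimits_m\E\|\bs e_m\|^2\Big\}&\le pH^{C_1}(\E V_j+\mathsf B_j).\label{eq:Z}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:refresh}.
\end{proof}

\textit{Error.} Set $C_0=2C_1+7$. We prove by induction that
\begin{align}\label{eq:ind}
\E Y_j\le24\Delta_{jN},\qquad \E V_j\le26H^{C_1+1}L\Delta_{jN}.
\end{align}
This holds for $j=0$, since $Y_0\le3\Delta$ and $\Gamma\le\Delta\le\Delta_0$. Assume it for $j$, so that $\mathsf B_j\le25L\Delta_{jN}$. Since $H\ge2e$, \eqref{eq:V} gives $\E V_{j+1}\le26H^{C_1}L\Delta_{jN}$, and \eqref{eq:facts} then gives the second claim for $j+1$. The right side of \eqref{eq:Z} is at most
\begin{align}\label{eq:Zsmall}
51pH^{2C_1+1}L\Delta_{jN}\le\frac{L\Delta_{(j+1)N}}{9H}.
\end{align}
By \eqref{eq:facts}, \eqref{eq:A} and \eqref{eq:Zsmall},
\[
\E\Xi_l\le7a\Delta_l+\frac{a(5+4\omega)}{\mu}\E Z_j\le8a\Delta_l.
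\]
Lemma~\ref{lem:epoch} therefore yields
\begin{align}\label{eq:rec}
\E Y_{j+1}+\frac\beta2\sum_{l\in\mathcal I_j}\varsigma^{l'}\E D_l\le\varsigma^N\E Y_j+8a\sum_{l\in\mathcal I_j}\varsigma^{l'}\Delta_l.
\end{align}
Take $\varsigma=1-a$. Since $a\Delta_l\le3(\Delta_{l+1}-\varsigma\Delta_l)$, the last term is at most $24(\Delta_{(j+1)N}-\varsigma^N\Delta_{jN})$. This completes the induction. In particular, $\E f(\bs w_J)\le24\Delta_{JN}=\varepsilon$.

\textit{Cost.} Now take $\varsigma=\sqrt{1-a}$ in \eqref{eq:rec}, so that $\varsigma^{l'}=\Delta_{(j+1)N}/\Delta_{l+1}$. Dividing by $\Delta_{(j+1)N}$ and summing over $j$ gives
\begin{align}\label{eq:Dsum}
\frac\beta2\sum_{l<JN}\frac{\E D_l}{\Delta_l}\le3+9aJN.
\end{align}
In step $l$, \eqref{eq:A} and \eqref{eq:coco} give $\E\|\bs u_m\|^2\le5\sigma^2/(\tau b_l)+4L\nu\E D_l+4\E Z_j$ for every $m$. By \eqref{eq:facts} and \eqref{eq:Zsmall}, the expected energy of device $m$ in this step, divided by $\gamma s$, is
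\begin{align}\label{eq:energy}
\frac{\eta\omega\,\E\|\bs u_m\|^2}{\nu a\Delta_l}\le5b_l+\frac{\beta\,\E D_l}{2a\Delta_l}+1.
\end{align}
The step lasts at most $2b_l$ rounds, including computation.

In refresh $j$, the gradients take $\bar b_j$ rounds. The second stage takes two rounds and expected energy $\E\|\bs e_m\|^2/\varphi_j\le\gamma d$, by \eqref{eq:Z} and \eqref{eq:Zsmall}. The last stage has cost $Cn$ by Lemma~\ref{lem:digital}. Together with \eqref{eq:Dsum} and \eqref{eq:energy}, this bounds the total cost by $C(1/a+\sum_{l<JN}b_l)$.

We have $JN\le N+\frac2a\ln(24\Delta/\varepsilon)$. Summing geometric series gives $\sum_l\Delta_l^{-1}\le C/(a\varepsilon)$ and $\sum_l\Delta_l^{-1/2}\le C/(a\sqrt\varepsilon)$. Hence, for a universal $C_2$, the total cost is at most
\begin{align}\label{eq:cost}
C_2\bigg(n+\Lambda\ln\frac{e\Delta}{\varepsilon}+\frac{\sigma^2}{\mu M\tau\varepsilon}+\sqrt{\frac{\omega\Lambda\sigma^2}{\mu\tau\varepsilon}}\bigg).
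\end{align}
Given $T\ge4C_2n$, choose
\[
\varepsilon=e\Delta\exp\Big(-\frac{T}{4C_2\Lambda}\Big)+\frac{4C_2\sigma^2}{\mu M\tau T}+\frac{16C_2^2\omega\Lambda\sigma^2}{\mu\tau T^2}.
\]
If $\varepsilon\ge\Delta$, take $J=0$ and output $\bt(0)$. Otherwise each of the four terms contributes at most $T/4$ to \eqref{eq:cost}. The first inequality in \eqref{eq:main} is strong convexity, so Theorem~\ref{thm:main} follows.

\section{Proof of Lemma \ref{lem:digital}}\label{app:digital}

Let $g=\max\{1,\sqrt{\bar K/\lambda}\}$ and $Q=\lceil1000\bar M/g\rceil$. We have $\sqrt{\bar K/\lambda}\le g\le\sqrt{\bar K}$ and $\bar M/\sqrt{\bar K}=e^{(\lambda-1)/2}$. Therefore
\begin{align}
Q\ge1000,\qquad \lambda/2\le\ln Q\le C\lambda,\qquad gQ\ge\max\{M,1/\gamma\},\qquad Q\ge2\bar M/\sqrt K.
\end{align}
In Steps 1--3 we use a single subchannel, and cost $c$ means at most $c$ rounds and expected energy at most $c\gamma$.

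\textit{Step 1: digits.} We show that a sum of digits $u_m\in\{0,\dots,Q-1\}$ can be found with error probability at most $10/Q$ at cost $C\lambda/R$.

Draw shared independent dithers $\vartheta_m$, uniform on $\{0,\dots,Q-1\}$. Device $m$ occupies slot $u_m+\vartheta_m$, one of fewer than $2Q$ slots. If slot $i$ holds $M_i$ devices, then $\sum_mu_m=\sum_iiM_i-\sum_m\vartheta_m$. So it suffices to find the $M_i$.

To \textit{probe} slot $i$ for $r$ rounds, its devices send $1/\sqrt g$ and the others are silent. The average of $g|y|^2$ over antennas and rounds is then $(M_i+g)W$, where $W$ is the mean of $Kr$ independent unit exponential variables. Chernoff's bound gives
\begin{align}\label{eq:chern}
\Pr\{|W-1|\ge t\}\le2e^{-Krt^2/4},\qquad 0\le t\le1.
\end{align}
First, every slot is probed for $r^{\circ}=\lceil32(\ln Q)/K\rceil$ rounds, with result $G_i$. Next, slot $i$ is probed for $r_i=\lceil128G_i^2(\ln Q)/K\rceil$ rounds; the PS subtracts $g$ from the result and rounds to an integer. This second pass is allotted $2Q+2880g^2Q(\ln Q)/K$ rounds. If $\sum_ir_i$ exceeds the allotment, the pass is skipped and the PS outputs zero.

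By \eqref{eq:chern}, all the ratios $G_i/(M_i+g)$ lie in $[\frac12,\frac32]$ except with probability $4/Q$. In that case $Kr_i\ge32(M_i+g)^2\ln Q$. Applying \eqref{eq:chern} with $t=1/(2(M_i+g))$, the second pass miscounts some slot with probability at most $4/Q$.

It remains to check the allotment. Let $\Pi$ be the number of pairs of devices whose slots agree modulo $Q$. The slots are independent and uniform modulo $Q$, so the indicators of these pairs are pairwise independent. Thus $\mathrm{Var}\,\Pi\le\E\Pi\le g^2Q/2$, and Chebyshev's inequality gives $\Pi\le g^2Q$ except with probability $2/Q$. Then $\sum_iM_i^2\le M+2\Pi\le3g^2Q$ and $\sum_i(M_i+g)^2\le10g^2Q$. With $G_i\le\frac32(M_i+g)$, the allotment suffices. The total error probability is at most $10/Q$.

The number of rounds is at most $CQ(1+g^2\lambda/\bar K)$. This is at most $C\lambda/R$, as one checks separately for $\bar K\ge\lambda$ and $\bar K<\lambda$. The number of other devices in the slot $i$ of a given device is dominated by a binomial variable with parameters $M$ and $1/Q$. Hence $\E G_i^2\le2\E(M_i+g)^2\le Cg^2$ for that slot. The expected energy of the device is at most $(r^{\circ}+\E r_i)/g\le C(1+g^2\lambda/\bar K)/g$. Since $1/g\le\gamma Q$, this is at most $C\gamma\lambda/R$.

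\textit{Step 2: testing.} Suppose first that the devices hold reals $u_m\in[0,1)$. Write $u_m$ as three base-$Q$ digits plus $Q^{-3}u_m'$, with $u_m'\in[0,1)$, and sum the digits by Step 1. In one more round, device $m$ sends $\sqrt{u_m'/\bar M}$, which has energy at most $\gamma$. The statistic $\bar M(\frac1K\sum_k|y_k|^2-1)$ has mean $\sum_mu_m'$ and variance at most $4\bar M^2/K\le Q^2$. Its error exceeds $Q^2$ with probability at most $1/Q$. Thus the PS finds $\sum_mu_m$ to within $1/Q$, except with probability $31/Q$.

To test whether $\widehat{\bs q}=\sum_m\bs q_m$, draw a shared vector $\bs\xi$ with independent entries uniform on $[0,1)$. Apply the above to the fractional parts of $\langle\bs\xi,\bs q_m\rangle$, and accept if the result is within $1/Q$ of $\langle\bs\xi,\widehat{\bs q}\rangle$ modulo one. If $\widehat{\bs q}-\sum_m\bs q_m$ is a nonzero integer vector, its inner product with $\bs\xi$ is uniform modulo one, and lies within $2/Q$ of zero with probability $4/Q$. So this \textit{basic test} errs with probability at most $35/Q$ in either case.

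Let $B=\lceil7\ln X/\ln Q\rceil$. Since $Q\ge1000$, we have $(360/Q)^B\le Q^{-B/7}\le1/X$. Since $\lambda\le2\ln X$, we also have $B\lambda\le C\ln X$. \textsc{Test} takes the majority of $2B+1$ basic tests. Its error probability is at most $2^{2B+1}(35/Q)^{B+1}\le1/X$, and its cost is $C(\ln X)/R$.

\textit{Step 3: integers in $[0,X]$.} Each such integer has at most $B$ digits in base $Q$; extend its digit sequence, least significant digit first, by zeros. The PS keeps a sequence of estimated digit sums, initially empty, and makes $3B$ moves. In a move, it applies the basic test to its whole sequence. On acceptance, it appends the next digit sum using Step 1. On rejection, it deletes the last entry, if any.

Call a move bad if the test or the summation errs. Given the past, this has probability at most $45/Q$. Consider the length of the longest correct prefix minus the number of entries after that prefix. A good move increases this quantity by one, and a bad move decreases it by at most one. So the first $B$ entries are correct at the end unless more than $B$ moves are bad. The latter has probability at most $2^{3B}(45/Q)^B\le1/X$. The PS thus finds the sum with error probability at most $1/X$, at cost $C(\ln X)/R$.

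\textit{Step 4: vectors.} Choose a prime $P$ with $2MX<P\le4MX$. Since $P\ge8$, fewer than $2^{3d}P^d\le P^{2d}$ nonzero words in $\mathbb F_P^{3d}$ have weight at most $d$. A random parity-check matrix with $2d$ rows therefore shows that there is a linear code of length $3d$, dimension $d$, and minimum distance greater than $d$.

Each device encodes its vector modulo $P$ with this code. The $3d$ symbols are summed by Step 3, with $4MX$ in place of $X$, in six batches of $s$ subchannels. Each summation uses only its own subchannel, so its error probability is at most $1/(6X)$ whatever the correlation across subchannels. By Markov's inequality, more than $d/2$ of them fail with probability at most $1/X$. Otherwise, nearest-codeword decoding returns the sum of the vectors modulo $P$. This determines the sum, whose entries lie in $[-MX,MX]$. The cost is $C(\ln X)/R$, which proves Lemma~\ref{lem:digital}.

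\section{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}

Translate so that $\bt^*=\bs0$, and let $\E_l$ denote expectation given everything before step $l$. Write $\bs\epsilon=\bs g_l-\nabla F(\bp_l)$ and $\bs r=(1-2a)\bz_l+2a\bp_l$. Smoothness and the update rule give
\begin{align*}
f(\bt_{l+1})&\le f(\bp_l)-\eta\|\bs g_l\|^2+\eta\langle\bs\epsilon,\bs g_l\rangle+\tfrac{L\eta^2}{2}\|\bs g_l\|^2,\\
\tfrac\mu4\|\bz_{l+1}\|^2&=\tfrac\mu4\|\bs r\|^2-2a\langle\bs g_l,\bs r\rangle+\tfrac\eta2\|\bs g_l\|^2.
\end{align*}
We add these, and use $L\eta\le\frac12$ and $\langle\bs\epsilon,\bs g_l\rangle-\frac14\|\bs g_l\|^2\le\|\bs\epsilon\|^2$, to obtain
\begin{align}\label{eq:s1}
\Psi_{l+1}\le f(\bp_l)+\tfrac\mu4\|\bs r\|^2-2a\langle\nabla F(\bp_l),\bs r\rangle-2a\langle\bs\epsilon,\bs r\rangle+\eta\|\bs\epsilon\|^2.
\end{align}
By \eqref{eq:query}, $-2a\bs r=-2a\bp_l+(1-2a-\beta)(\bt_l-\bp_l)+\beta(\bs w_j-\bp_l)$. Applying strong convexity to the first term, convexity to the second, and the definition of $D_l$ to the third,
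\begin{align}\label{eq:s2}
f(\bp_l)-2a\langle\nabla F(\bp_l),\bs r\rangle\le(1-2a-\beta)f(\bt_l)+\beta f(\bs w_j)-\beta D_l-a\mu\|\bp_l\|^2.
\end{align}
By Lemma~\ref{lem:analog}, $\E_l\bs\epsilon=\widehat{\bs c}-\bar{\bs c}$, whose squared norm is at most $Z_j$. Young's inequality and the convexity of $\|\cdot\|^2$ give
\begin{align}\label{eq:s3}
\tfrac\mu4\|\bs r\|^2-2a\langle\E_l\bs\epsilon,\bs r\rangle\le(1+a)\tfrac\mu4\|\bs r\|^2+\tfrac{4a}{\mu}Z_j\le(1-a)\tfrac\mu4\|\bz_l\|^2+a\mu\|\bp_l\|^2+\tfrac{4a}\mu Z_j.
\end{align}
By Lemma~\ref{lem:analog}, the choice of $\alpha_l$, \eqref{eq:coco} and \eqref{eq:facts},
\begin{align}\label{eq:s4}
\eta\E_l\|\bs\epsilon\|^2&\le\eta Z_j+\frac{\eta\sigma^2}{M\tau b_l}+\frac{\eta\omega}{b_l}\Big(\frac{\sigma^2}{\tau b_l}+4LD_l+\frac2M\sum_mA_{j,m}\Big)+a\Delta_l\nonumber\\
&\le\frac a\mu Z_j+3a\Delta_l+\frac\beta2D_l+\frac{2\eta\omega}{Mb_l}\sum_mA_{j,m}.
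\end{align}
Combining \eqref{eq:s1}--\eqref{eq:s4},
\begin{align}
\E_l\Psi_{l+1}+(a+\beta)f(\bt_l)+\tfrac\beta2D_l\le\varsigma\Psi_l+\beta f(\bs w_j)+\Xi_l.
\end{align}
Multiply by $\varsigma^{l'}$, take $\widetilde\E_j$, and sum over $l\in\mathcal I_j$. The terms in $\Psi$ telescope. The definition of $\beta$ gives
\[
(a+\beta)\sum_{i=0}^{N-1}(1-a)^i=1,\qquad \beta\sum_{i=1}^{N}(1-a)^{-i}=1.
\]
Since $\varsigma\ge1-a$ and $f\ge0$, the first identity and Jensen's inequality imply $(a+\beta)\sum_l\varsigma^{l'}f(\bt_l)\ge f(\bs w_{j+1})$. The second implies $\beta\sum_l\varsigma^{l'}\le\varsigma^N$. Lemma~\ref{lem:epoch} follows.

\section{Proof of Lemma \ref{lem:refresh}}\label{app:refresh}

We write $x\preceq y$ if $x\le H^Cy$, where the universal constant $C$ does not depend on $p$, and we assume $p\le1/H$. Since $1/R\le H$, $n\le H^2$ and $n/(\kappa\omega)\ge1/H$, we have $\Lambda\preceq1$. In this appendix, $\E_j$ denotes expectation given everything before refresh $j$. The symbols $\bs c$, $\bs v$, $\bs e$ and $\bs v^*$ denote the concatenations over $m$ of $\bs c_m$, $\bs v_m$, $\bs e_m$ and $\nabla F_m(\bt^*)$.

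Suppose that the list has $\ell$ records before refresh $j$. Let $\bs c^{(i)}$ and $\widehat{\bs c}^{(i)}$ be formed from its first $i$ records, and let them be zero for $i\le0$. Define
\begin{align}
U_j\triangleq\sum_{i\ge0}p^i\big(\|\bs c^{(\ell-i)}-\bs v^*\|^2+\|\widehat{\bs c}^{(\ell-i)}\|^2\big),\qquad S_j\triangleq U_j+L(Y_j+\Delta_{jN}).
\end{align}
Let $r_j$ be the number of records from the oldest wrong record to the end of the list, inclusive, with $r_j=0$ if no record is wrong. We set
\begin{align}
W_j\triangleq p^{-5r_j}S_j\mathbf 1\{r_j>0\},\qquad V_j\triangleq U_j+W_j.
\end{align}
Smoothness gives $\|\bs v^*\|^2\le2ML\Gamma$, so $V_0=\|\bs v^*\|^2/(1-p)\le4ML\Gamma$.

\textit{Step 1: quantization.} By \eqref{eq:sched}, $\sigma^2/(\tau\bar b_j)\le2\mu M\Lambda\Delta_{jN}$. Hence
\begin{align}\label{eq:r1}
\E_j\|\bs v-\bs v^*\|^2\le2MLf(\bs w_j)+\frac{M\sigma^2}{\tau\bar b_j}\preceq L(Y_j+\Delta_{jN}),\qquad \E_j\|\bs e\|^2\preceq S_j.
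\end{align}
Given $\bs e$, we have $\delta_i^2=p^4(\varphi_j+\sum_me_{m,i}^2)E_i$, where $E_i$ is a unit exponential variable. Since $d\varphi_j\le HL\Delta_{jN}/p$, it follows that $\E_j\|\bs\delta\|^2\preceq p^3S_j$.

If $E_i\ge p^2$, every entry of coordinate $i$ is within the range of the quantizer and has error at most $\delta_i/2$. The event $E_i<p^2$ has probability at most $p^2$, and the error of an entry never exceeds $|e_{m,i}|$. Therefore
\begin{align}\label{eq:r2}
\E_j\sum_m\|\bs e_m-\bs\delta\circ\bs q_m\|^2\le\tfrac M4\E_j\|\bs\delta\|^2+p^2\E_j\|\bs e\|^2\preceq pS_j.
\end{align}

\textit{Step 2: growth in an arbitrary epoch.} Let
\[
\Theta\triangleq S_j/p+\|\bs v-\bs v^*\|^2+p^{-6}\|\bs\delta\|^2.
\]
This variable is determined before \textsc{Test} is run, and $\E_j\Theta\preceq p^{-3}S_j$. We mark values after the refresh by a superscript $+$. If \textsc{Test} rejects, then $U_{j+1}\le U_j/p$. If it accepts, then
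\begin{align}\label{eq:push}
U_{j+1}=pU_j+\|\bs c^+-\bs v^*\|^2+\|\widehat{\bs c}^+\|^2.
\end{align}
In that case $\|\bs c^+-\bs v\|\le\|\bs c-\bs v\|$, and clipping ensures $\|\widehat{\bs c}^+-\widehat{\bs c}\|\le p^{-3}\|\bs\delta\|$. So $U_{j+1}\le C\Theta$ in every case.

Since $\sum_m\nabla F_m(\bt^*)=\bs0$, we have $\|\bar{\bs c}^+\|\le\|\bs c^+-\bs v^*\|$. It follows that
\[
Z_j\le4U_{j+1}+2\|\bs v-\bs v^*\|^2\le C\Theta,\qquad
\frac1M\sum_mA_{j,m}\le4Lf(\bs w_j)+2U_{j+1}\le C\Theta.
\]
Lemma~\ref{lem:epoch} with $\varsigma=1-a$ now gives $L\widetilde\E_jY_{j+1}\preceq\Theta$. Thus $\widetilde\E_j[S_{j+1}+Z_j]\preceq\Theta$, whatever happens in the refresh.

Let $\mathcal A$ be an event determined by the end of the refresh. Suppose that its probability, given everything before \textsc{Test}, is at most a constant $\pi_0$. Then $\E_j[(S_{j+1}+Z_j)\mathbf 1_{\mathcal A}]\preceq\pi_0p^{-3}S_j$. If $p\le H^{-C_1}$ with $C_1$ large enough, this gives
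\begin{align}\label{eq:growth}
\E_j[(S_{j+1}+Z_j)\mathbf 1_{\mathcal A}]\le\pi_0\,p^{-4}S_j.
\end{align}

\textit{Step 3: decoding errors.} A \textit{fault} occurs if \textsc{Test} or \textsc{Sum} errs. By Lemma~\ref{lem:digital}, \eqref{eq:growth} applies to this event with $\pi_0=p^{10}$. It applies to the complement with $\pi_0=1$. We always have $r_{j+1}\le r_j+1$, and without a fault $r_{j+1}=\max\{r_j-1,0\}$. For $r_j>0$, we obtain
\[
\E_jW_{j+1}\le\big(p^{-5(r_j-1)}+p^{-5(r_j+1)}p^{10}\big)p^{-4}S_j=2pW_j.
\]
For $r_j=0$, we obtain $\E_jW_{j+1}\le p^{-5}p^{10}p^{-4}S_j$. In both cases,
\begin{align}\label{eq:r3}
\E_jW_{j+1}\le2pW_j+pS_j.
\end{align}

Call the refresh \textit{regular} if $r_j=0$ and there is no fault. Applying \eqref{eq:growth} with $\pi_0=1$ when $r_j>0$, and with $\pi_0=p^{10}$ when $r_j=0$,
\begin{align}\label{eq:r4}
\E_j[(U_{j+1}+Z_j)\mathbf 1\{\text{not regular}\}]\le p(W_j+S_j).
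\end{align}
In a regular refresh, a correct record is appended and $\widehat{\bs c}^+=\bar{\bs c}^+$. Then $Z_j$ is the quantization error bounded in \eqref{eq:r2}, and \eqref{eq:push} gives $U_{j+1}\le pU_j+4Z_j+4\|\bs v-\bs v^*\|^2$. Combining this with \eqref{eq:r1}, \eqref{eq:r2}, \eqref{eq:r3} and \eqref{eq:r4},
\[
\E_jZ_j\preceq p(W_j+S_j),\qquad \E_jV_{j+1}\preceq p(W_j+S_j)+L(Y_j+\Delta_{jN}).
\]
Finally, $W_j+S_j=V_j+L(Y_j+\Delta_{jN})$. Taking expectations here and in \eqref{eq:r1}, and enlarging $C_1$ if necessary, proves Lemma~\ref{lem:refresh}.

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We reveal the exact sums $\mathsf h_k=\sum_mh_{m,k}$ to the PS. Consider one use of one subchannel with input $\bs x\in\mathbb C^M$, and let $P_{\bs x}$ be the law of $(\mathsf h_k,y_k)_{k\in[K]}$. These pairs are independent, with $\mathsf h_k\sim\mathcal{CN}(0,M)$ and
\begin{align}
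y_k\mid\mathsf h_k\sim\mathcal{CN}(\bar x\mathsf h_k,V),\qquad \bar x\triangleq\frac1M\sum_mx_m,\qquad V\triangleq1+\sum_m|x_m-\bar x|^2.
\end{align}
A subscript $-m$ means that device $m$ is omitted. The next lemma shows that the output cannot be sensitive to many devices at once.

\begin{lemma}\label{lem:kl}
There are laws $Q_{\bs x_{-m}}$, depending only on $\bs x_{-m}$, such that for every $\bs x$,
\begin{align}\label{eq:kl}
\sum_m\mathrm{KL}(P_{\bs x}\|Q_{\bs x_{-m}})\le\frac{M\sqrt{\bar K}}{\bar M}+C\Big(\sqrt{K\lambda}+\lambda+\frac KM\Big)\Big(1-\frac1V\Big)+6\ln(1+\ln V).
\end{align}
\end{lemma}
\begin{proof}
Define $\bar x_{-m}$ and $V_{-m}$ in the same way from the other $M-1$ inputs. Direct calculation gives
\[
\bar x-\bar x_{-m}=\frac{x_m-\bar x}{M-1},\qquad V_{-m}=(1-w_m)V,\qquad w_m\triangleq\frac{M|x_m-\bar x|^2}{(M-1)V}.
\]
In particular, $\sum_mw_m\le2(1-1/V)$, and $t_m\triangleq-\ln(1-w_m)\le\ln V$.

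For integers $j\ge0$, let $Q^{(j)}$ be the law obtained from $P_{\bs x}$ by replacing $(\bar x,V)$ with $(\bar x_{-m},V_{-m}e^{j/\sqrt K})$. Let $Q_{\bs x_{-m}}=\sum_j\pi_jQ^{(j)}$, where
\[
\pi_0=1-p_0,\qquad \pi_j=\frac{p_0}{j(j+1)}\quad(j\ge1),\qquad p_0\triangleq\frac{\sqrt{\bar K}}{2\bar M}\le\frac12.
\]
Then $\ln(1/\pi_0)\le2p_0$, and $\ln(1/\pi_j)\le\lambda+2\ln(1+j)$ for all $j\ge0$. Suppose that $u=t_m-j/\sqrt K$ lies in $[0,1]$. Since $Q_{\bs x_{-m}}\ge\pi_jQ^{(j)}$, the formula for the divergence between Gaussians gives
\begin{align}\label{eq:kl1}
\mathrm{KL}(P_{\bs x}\|Q_{\bs x_{-m}})\le\ln\frac1{\pi_j}+K(e^u-1-u)+\frac{Ke^uw_m}{M-1}\le\ln\frac1{\pi_j}+Ku^2+\frac{6Kw_m}{M}.
\end{align}

Let $w_0=\min\{1/2,\sqrt{\lambda/K}\}$. If $w_m\le w_0$, choose $j=0$. Then $u\le2w_m\le1$, and the first two terms on the right of \eqref{eq:kl1} add to at most $2p_0+4w_m\sqrt{K\lambda}$.

If $w_m>w_0$, choose $j=\lfloor t_m\sqrt K\rfloor$. The same two terms add to at most $\lambda+1+2\ln(1+t_m\sqrt K)$. Here $\lambda+1\le2\lambda w_m/w_0\le2w_m(2\lambda+\sqrt{K\lambda})$. For $w_m\le1/2$, we have $\ln(1+t_m\sqrt K)\le2w_m\sqrt K$. For $w_m>1/2$, we have
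\[
\ln(1+t_m\sqrt K)\le\ln\sqrt K+\ln(1+t_m)\le2w_m\sqrt K+\ln(1+\ln V).
\]
At most three devices have $w_m>1/2$. Summing over $m$ proves \eqref{eq:kl}.
\end{proof}

Translate so that $\bt(0)=\bs0$. Let $F_m(\bt)=\frac\mu2\|\bt-\bs o_m\|^2$, where the $\bs o_m$ are independent and uniform on $[-b,b]^d$ with $b^2=2\Delta/(\mu d)$. Every realization satisfies the assumptions, and $\bt^*=\frac1M\sum_m\bs o_m$.

Let $\mathcal S$ collect all random seeds and CSI errors. Let $O_t$ collect the outputs and the exact channel sums of round $t$, and define
\[
I_m\triangleq I(\bs o_m;O_1,\dots,O_T\mid\bs o_{-m},\mathcal S).
\]
The inputs of the other devices in round $t$ are functions of $(\bs o_{-m},\mathcal S,O_1,\dots,O_{t-1})$. Mutual information is at most the average divergence from any reference law that depends only on the conditioning variables. The chain rule and the independence of the subchannels therefore give
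\begin{align}
I_m\le\sum_{t=1}^T\sum_{i=1}^s\E\,\mathrm{KL}\big(P_{\bs x^{t,i}}\,\big\|\,Q_{\bs x^{t,i}_{-m}}\big),\qquad \bs x^{t,i}\triangleq(x_{m,i}(t))_{m\in[M]}.
\end{align}
The right side of \eqref{eq:kl} is concave and increasing in $V\ge1$. Since $V\le1+\|\bs x\|^2$, the power constraint bounds the average of $\E V$ over $(t,i)$ by $1+M\gamma$. Moreover,
\[
1-\frac1{1+M\gamma}=\frac M{\bar M},\qquad \ln(1+\ln(1+M\gamma))\le\frac{2M}{\bar M}\big(1+\ln\ln(e+M\gamma)\big),
\]
where the inequality is checked separately for $M\gamma\le1$ and $M\gamma>1$. Jensen's inequality now gives $\sum_mI_m\le CsTM\bar R$. Hence $I_m\le CsT\bar R$ for some $m$.

For this $m$, the vector $M\widehat\bt-\sum_{m'\ne m}\bs o_{m'}$ estimates $\bs o_m$ with error $M(\widehat\bt-\bt^*)$. The differential entropy of $\bs o_m$ given $(\bs o_{-m},\mathcal S,O_1,\dots,O_T)$ is $d\ln(2b)-I_m$. Since the Gaussian distribution maximizes entropy for a given second moment,
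\[
M^2\,\E\|\widehat\bt-\bt^*\|^2\ge\frac{4b^2d}{2\pi e}\,e^{-2I_m/d}.
\]
Multiplying by $\mu/(2M^2)$ and using $d=2s$, we obtain
\[
\E[F(\widehat\bt)-F^*]\ge\frac{2\Delta}{\pi eM^2}\,e^{-C\bar RT}>\frac{\Delta}{5M^2}\,e^{-C\bar RT}.
\]
This holds on average over the $\bs o_m$, and hence for some realization of them. This proves Theorem~\ref{thm:conv}.

\begin{thebibliography}{99}
\bibitem{McMahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \textit{Proc. AISTATS}, 2017.
\bibitem{AmiriGunduz} M. M. Amiri and D. G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \textit{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{Zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \textit{IEEE Trans. Wireless Commun.}, vol. 19, no. 1, 2020.
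\bibitem{Blind} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Blind federated edge learning,'' \textit{IEEE Trans. Wireless Commun.}, vol. 20, no. 8, 2021; arXiv:2010.10030.
\bibitem{Tegin} B. Tegin and T. M. Duman, ``Blind federated learning at the wireless edge with low-resolution ADC and DAC,'' arXiv:2010.00350, 2020.
\bibitem{Elshazly} A. M. Elshazly and A. Arafa, ``Age-aware edge-blind federated learning via over-the-air aggregation,'' arXiv:2602.02469, 2026.
\bibitem{Wei} X. Wei, C. Shen, J. Yang, and H. V. Poor, ``Random orthogonalization for federated learning in massive MIMO systems,'' \textit{IEEE Trans. Wireless Commun.}, vol. 23, no. 3, 2024.
\bibitem{Azimi} S. M. Azimi-Abarghouyi, C. Fischione, and K. Huang, ``Over-the-air federated learning: Rethinking edge AI through signal processing,'' arXiv:2512.03719, 2025.
\bibitem{Michelusi} N. Michelusi, ``Non-coherent over-the-air decentralized gradient descent,'' arXiv:2211.10777, 2022.
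\bibitem{Wen} H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{Dahl} M. Dahl, Z. Chen, and E. G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
\bibitem{Sery} T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' arXiv:2009.12787, 2020.
\bibitem{Gafni} T. Gafni, K. Cohen, and Y. C. Eldar, ``Federated learning from heterogeneous data via controlled Bayesian air aggregation,'' arXiv:2303.17413, 2023.
\bibitem{Jha} S. K. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{Mergen} G. Mergen and L. Tong, ``Type based estimation over multiaccess channels,'' \textit{IEEE Trans. Signal Process.}, vol. 54, no. 2, 2006.
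\bibitem{Martinez} M. Martinez-Gost, M. \'A. Lagunas, and A. P\'erez-Neira, ``Low-complexity maximum likelihood detection for type-based over-the-air computation,'' arXiv:2609.10136, 2026.
\bibitem{Sahin} A. \c{S}ahin, ``Over-the-air computation based on balanced number systems for federated edge learning,'' arXiv:2210.07012, 2022.
\bibitem{Nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
\bibitem{Schulman} L. J. Schulman, ``Communication on noisy channels: A coding theorem for computation,'' in \textit{Proc. IEEE FOCS}, 1992.
\bibitem{Feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \textit{SIAM J. Comput.}, vol. 23, no. 5, 1994.
\bibitem{Sukhavasi} R. T. Sukhavasi and B. Hassibi, ``Tree codes improve convergence rate of consensus over erasure channels,'' arXiv:1204.0301, 2012.
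\bibitem{Magnusson} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' arXiv:1902.11163, 2019.
\bibitem{AllenZhu} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' in \textit{Proc. ACM STOC}, 2017.
\bibitem{Johnson} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \textit{Proc. NIPS}, 2013.
\bibitem{Li} Z. Li, D. Kovalev, X. Qian, and P. Richt\'arik, ``Acceleration for compressed gradient descent in distributed and federated optimization,'' in \textit{Proc. ICML}, 2020.
\bibitem{Hannah} R. Hannah, Y. Liu, D. O'Connor, and W. Yin, ``Breaking the span assumption yields fast finite-sum minimization,'' in \textit{Proc. NeurIPS}, 2018.
\bibitem{Lapidoth} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 49, no. 10, 2003.
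\end{thebibliography}

\end{document}
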